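\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dWLk}{d_{\mathrm{WL}}^{(k)}}
\newcommand{\NN}{\mathcal{N\!N}_k(\R^d)}
\newcommand{\Mk}{\mathcal{M}^L_k(\R^d)}
\newcommand{\lab}[1]{\mathfrak{l}^{(#1)}}
\newcommand{\Lk}{\mathfrak{L}_k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Weisfeiler-Lehman meets nearest neighbors:\\
a short proof of universality}
\author{Claude}
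\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weisfeiler-Lehman (WL) distance compares labeled graphs, and more generally
labeled Markov chains, by iterated optimal transport. Chen, Lim, M\'emoli, Wan
and Wang proved that their Markov chain neural networks uniformly approximate
every continuous function on any set that is compact for the WL distance of the
corresponding depth. In this paper, we prove their theorem by writing down the
approximating network. We fix finitely many prototype chains, and each layer
rounds its input to the nearly closest WL labels of these prototypes. The error
estimate is a single induction that uses the triangle inequality and one
coupling. Kantorovich duality, separation of points, closure of the networks
under sums and products, and the Stone-Weierstrass theorem are no longer
needed. The proof also gives explicit bounds on the error and on the width.
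\end{abstract}

\section{Introduction}
A message passing neural network updates the label of each vertex of a graph by
aggregating the labels around it, much as the Weisfeiler-Lehman (WL) test does.
Chen, Lim, M\'emoli, Wan and Wang \cite{CLMWW22} made this analogy
quantitative. They introduced a \emph{WL distance} between labeled Markov
chains, together with a class of \emph{Markov chain neural networks} (MCNNs).
Their main theorem \cite[Theorem 4.3]{CLMWW22} states that $k$-layer MCNNs are
universal on every set that is compact for the WL distance of depth $k$. No
bound is imposed on the number of states or on the labels.

Their proof has four parts. First, MCNNs are continuous. Second, they separate
points; this is an induction in which Kantorovich duality supplies a test
function for each pair of states that has to be told apart. Third, they form an
algebra; this is another induction, in which two networks are run in parallel.
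Finally, the Stone-Weierstrass theorem provides an approximating network.

\paragraph{Our proof and its relation to earlier work.}
We keep the continuity estimate and replace the other three parts by one
explicit network and one induction (Lemma~\ref{lm:main}). A measure on a fixed
finite set is a vector, and averaging such vectors amounts to mixing the
measures. An MCNN can therefore compute the WL labels themselves, provided that
it rounds them to a finite set before each averaging step. A last rounding
returns prototype chains close to the input, and the network outputs an average
of the target function over those prototypes.

Discretizing a measure by a partition of unity is a known route to
universality. De Bie, Peyr\'e and Cuturi \cite[Theorem 1]{DPC19} use hat
functions on a grid, and Chen and Wang \cite[Theorem 3.4]{CW23} use soft
indicators on a net. These are the closest antecedents of our construction.
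Both treat one level of measures over a compact ground space, whereas here
there are $k+1$ levels and the labels can be unbounded. What we add is that a
single net, taken in the space of chains, supplies the rounding sets for all
levels. These sets need not cover anything, so no truncation of labels and no
compactness at the lower levels is required. The price is a factor of two per
level, which comes from the folklore nearest neighbor estimate in
Lemma~\ref{lm:round}.

Universality has since been studied for other graph architectures and metrics
\cite{CLMWW23,BLHVM23,RJL24,AGL26}; the proofs for graphons in
\cite{BLHVM23,RJL24} again go through separation of points and the
Stone-Weierstrass theorem. Earlier, Pevn\'y and Kova\v{r}\'ik \cite{PK19}
handled nested measures over compact spaces by iterating a density theorem. Our
Lemma~\ref{lm:unroll} is not new: its Lipschitz estimate is in \cite{CLMWW22},
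and networks are evaluated directly on iterated measures in \cite{BLHVM23}. We
include its proof, so that only definitions are taken from \cite{CLMWW22}.

The complete proof of the theorem is in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:pre}
\subsection{Probability measures and the Wasserstein distance}
For a complete separable metric space $(Z,\rho)$, let $\prob(Z)$ be the set of
Borel probability measures on $Z$ with finite first moment. It carries the
Wasserstein distance
\[\dW(\alpha,\beta)\coloneqq\inf\E\,\rho(A,B),\]
where the infimum runs over all \emph{couplings} of $\alpha$ and $\beta$, that
is, pairs of random variables $(A,B)$ with laws $\alpha$ and $\beta$. The space
$(\prob(Z),\dW)$ is again complete and separable \cite[Theorem 6.18]{V09}, so
we may define
\[Z_0\coloneqq\R^d,\qquad Z_{j+1}\coloneqq\prob(Z_j).\]
We write $\rho$ for the metric on every $Z_j$: it is Euclidean for $j=0$ and is
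$\dW$ for $j\geq1$. The pushforward of $\alpha$ under a map $g$ is denoted by
$g_\#\alpha$.

\subsection{Markov chains and the WL distance}
A \emph{labeled measure Markov chain} (LMMC) $\mX=(X,m_\bullet,\mu,\ell)$
consists of a finite set $X$ of states, a probability measure $m_x$ on $X$ for
each $x\in X$, a fully supported stationary distribution $\mu$, and labels
$\ell:X\to\R^d$. We fix an integer $k\geq0$ throughout.

\begin{definition}[WL labels and WL distance \cite{CLMWW22}]
The WL labels $\lab{j}:X\to Z_j$ of $\mX$ and their distribution
$\Lk(\mX)\in Z_{k+1}$ are
\[\lab{0}\coloneqq\ell,\qquad
\lab{j+1}(x)\coloneqq(\lab{j})_\#m_x,\qquad
\Lk(\mX)\coloneqq(\lab{k})_\#\mu.\]
The WL distance of depth $k$ is
$\dWLk(\mX,\mY)\coloneqq\rho(\Lk(\mX),\Lk(\mY))$.
\end{definition}

Identifying LMMCs at distance zero gives a metric space $\Mk$. By definition,
$\Lk$ embeds it isometrically in $Z_{k+1}$, and we regard it as a subset of
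$Z_{k+1}$.

\subsection{Markov chain neural networks}
\begin{definition}[MCNN \cite{CLMWW22}]
A $k$-layer MCNN $h$ is given by Lipschitz maps
$\varphi_j:\R^{d_{j-1}}\to\R^{d_j}$ for $1\leq j\leq k+1$, where $d_0=d$, and a
continuous map $\psi:\R^{d_{k+1}}\to\R$. On input $\mX$, it sets
$\ell_0\coloneqq\ell$ and computes
\[\ell_{j}(x)\coloneqq\int_X\varphi_{j}\circ\ell_{j-1}\,dm_x
\quad(1\leq j\leq k),\qquad
h(\mX)\coloneqq\psi\left(\int_X\varphi_{k+1}\circ\ell_k\,d\mu\right).\]
The set of all such $h$, with arbitrary widths $d_1,\ldots,d_{k+1}$, is $\NN$.
\end{definition}

The maps $\varphi_j$ also determine \emph{feature maps} $u_j:Z_j\to\R^{d_j}$ by
\begin{equation}\label{eq:u}
u_0\coloneqq\mathrm{id},\qquad
u_{j}(\alpha)\coloneqq\int_{Z_{j-1}}\varphi_{j}\circ u_{j-1}\,d\alpha
\quad(1\leq j\leq k+1).
\end{equation}

\begin{lemma}\label{lm:unroll}
Each $u_j$ is well defined and Lipschitz, and $h=\psi\circ u_{k+1}\circ\Lk$. In
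particular, $h$ induces a continuous function on $\Mk$.
\end{lemma}

\section{Universality by rounding}\label{sec:main}
The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 4.3]{CLMWW22}}]\label{thm:main}
Let $\mK\subseteq\Mk$ be compact. Then the uniform closure of $\NN$, restricted
to $\mK$, is $C(\mK,\R)$.
\end{theorem}

\subsection{Rounding to a finite set}
Sending a point to its nearest neighbor in a finite set is discontinuous. We
instead distribute it among the neighbors that are nearest up to a tolerance
$r>0$.

\begin{definition}[Rounding map]
Let $S$ be a nonempty finite subset of a metric space $(Z,\rho)$. The rounding
map $p:Z\to\R^S$ sends $z$ to the probability vector proportional to the
weights
\[w_s(z)\coloneqq\max\{0,\ \rho(z,S)+r-\rho(z,s)\},\qquad s\in S.\]
\end{definition}

We identify probability vectors in $\R^S$ with probability measures on $S$.

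\begin{lemma}\label{lm:round}
The map $p$ is well defined and Lipschitz. For all $z\in Z$ and $s\in S$, every
atom $s'$ of $p(z)$ satisfies
\[\rho(s',s)+r\leq2\,\big(\rho(z,s)+r\big).\]
\end{lemma}

\subsection{The network}\label{sec:net}
Let $\mK\subseteq\Mk$ be nonempty and compact, let $f\in C(\mK,\R)$, and let
$r>0$. Choose a finite set $S_{k+1}\subseteq\mK$ such that every point of $\mK$
is within distance $r$ of it. Represent each element of $S_{k+1}$ by an LMMC,
called a \emph{prototype}. For $0\leq j\leq k$, let $S_j\subseteq Z_j$ be the
finite set of WL labels $\lab{j}(x)$ of all states $x$ of all prototypes. Then
\begin{equation}\label{eq:nested}
\text{every element of $S_j$ is a measure supported on $S_{j-1}$}
\qquad(1\leq j\leq k+1).
\end{equation}
For $0\leq j\leq k+1$, let $p_j:Z_j\to\R^{S_j}$ be the rounding map of $S_j$.

The layers will be the maps $p_j$. Since a layer must be defined on a whole
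Euclidean space, let $\pi_0$ be the identity of $\R^d$, and for $j\geq1$ let
\[\pi_j:\R^{S_{j-1}}\to\prob(S_{j-1})\subseteq Z_j\]
be the Euclidean nearest point projection onto the probability simplex. It is
Lipschitz as a map into $Z_j$. Indeed, projection onto a closed convex set is
$1$-Lipschitz, and on the simplex
$\dW(\alpha,\beta)\leq\mathrm{diam}(S_{j-1})\|\alpha-\beta\|_1$, as one sees by
leaving the common mass in place.

\begin{definition}[Rounding network]
The rounding network $h\in\NN$ is given by
\[\varphi_{j+1}\coloneqq p_j\circ\pi_j\quad(0\leq j\leq k),\qquad
\psi(t)\coloneqq\sum_{s\in S_{k+1}}f(s)\,\big[p_{k+1}(\pi_{k+1}(t))\big]_s.\]
\end{definition}

All these maps are Lipschitz by Lemma~\ref{lm:round}. For $j\geq1$, the feature
$u_j(z)$ is an average of probability vectors on $S_{j-1}$. It is thus itself a
point of $Z_j$, fixed by $\pi_j$. Consequently the projections drop out of the
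computation, and \eqref{eq:u} becomes
\begin{equation}\label{eq:mix}
u_j(z)=\int_{Z_{j-1}}p_{j-1}(u_{j-1}(a))\,z(da),\qquad z\in Z_j.
\end{equation}

\subsection{The error estimate}
An input close to a label of a prototype is rounded only to labels close to
that one.

\begin{lemma}\label{lm:main}
Let $0\leq j\leq k+1$, $z\in Z_j$ and $s\in S_j$. Every atom $s'$ of
$p_j(u_j(z))$ satisfies
\[\rho(s',s)+r\leq2^{j+1}\big(\rho(z,s)+r\big).\]
\end{lemma}

The case $j=k+1$ gives Theorem~\ref{thm:main} in the quantitative form
\begin{equation}\label{eq:rate}
\sup_{\mK}|h-f|\leq\omega_f(2^{k+3}r),
\end{equation}
where $\omega_f(t)\coloneqq\sup\{|f(z)-f(z')|:z,z'\in\mK,\ \rho(z,z')\leq t\}$.

\begin{remark}
Each width $d_{j+1}=|S_j|$ is at most the total number of states of the
prototypes. The maps $\varphi_j$ do not depend on $f$, and $h$ depends linearly
on the values of $f$ at the prototypes.
\end{remark}

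Separation of points \cite[Proposition 4.1]{CLMWW22}, an ingredient of the
original proof, now becomes a consequence.

\begin{corollary}\label{cor:sep}
One has $\dWLk(\mX,\mY)>0$ if and only if $h(\mX)\neq h(\mY)$ for some
$h\in\NN$.
\end{corollary}

\section{Conclusion and future directions}
MCNNs are universal because they can carry out an approximate nearest neighbor
search for the WL distance, one level at a time. Only the prototypes need to be
finite, so the argument also gives an extension beyond finite state spaces of
the kind anticipated in \cite{CLMWW22}; see Appendix~\ref{app:extra}. We have
not optimized the widths, the Lipschitz constants or the factor $2^{k+3}$. It
would be interesting to determine the best trade-off among them.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proofs from Section~\ref{sec:pre}}
\subsubsection{Proof of Lemma~\ref{lm:unroll}}
We show by induction that $u_j$ is Lipschitz and, for $j\leq k$, that
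$\ell_j=u_j\circ\lab{j}$. Both hold for $j=0$. Assuming them for $j-1$, the map
$g\coloneqq\varphi_j\circ u_{j-1}$ is $C$-Lipschitz for some $C$, hence
integrable against every measure with finite first moment. For any coupling
$(A,B)$ of $\alpha,\beta\in Z_j$,
\[\|u_j(\alpha)-u_j(\beta)\|=\|\E[g(A)-g(B)]\|\leq C\,\E\,\rho(A,B),\]
so $u_j$ is $C$-Lipschitz. For $j\leq k$ we have
$\ell_j(x)=\int g\circ\lab{j-1}\,dm_x=u_j(\lab{j}(x))$. For $j=k+1$, the same
change of variables with $\mu$ in place of $m_x$ gives
$h(\mX)=\psi(u_{k+1}(\Lk(\mX)))$.\qed

\subsection{Proofs from Section~\ref{sec:main}}
\subsubsection{Proof of Lemma~\ref{lm:round}}
The weights are Lipschitz and take values in $[0,r]$. Their sum is at least
$r$, because a point of $S$ nearest to $z$ has weight $r$. Hence $p$ is well
defined and Lipschitz. If $w_{s'}(z)>0$, then
$\rho(s',z)<\rho(z,S)+r\leq\rho(z,s)+r$, and the triangle inequality gives
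$\rho(s',s)\leq2\rho(z,s)+r$.\qed

\subsubsection{Proof of Lemma~\ref{lm:main}}
We use induction on $j$. By Lemma~\ref{lm:round}, applied at the point
$u_j(z)$, it suffices to show that
\[\rho(u_j(z),s)+r\leq2^j\big(\rho(z,s)+r\big).\]
For $j=0$ this is an equality. For $j\geq1$, let $(A,B)$ be any coupling of the
measures $z$ and $s$. By \eqref{eq:nested}, $B\in S_{j-1}$ almost surely. Given
$(A,B)$, draw $A'$ from $p_{j-1}(u_{j-1}(A))$. By \eqref{eq:mix}, $A'$ has law
$u_j(z)$, so $(A',B)$ is a coupling of $u_j(z)$ and $s$. The lemma for $j-1$,
with $(A,B,A')$ in place of $(z,s,s')$, now yields
\[\rho(u_j(z),s)+r\leq\E\,\rho(A',B)+r\leq2^j\big(\E\,\rho(A,B)+r\big).\]
Take the infimum over $(A,B)$.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lm:unroll}, the closure is contained in $C(\mK,\R)$. Conversely,
given $f\in C(\mK,\R)$ and $r>0$, let $h$ be the rounding network. For
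$z\in\mK$, choose $s\in S_{k+1}$ with $\rho(z,s)\leq r$. The output
$h(z)=\psi(u_{k+1}(z))$ is a convex combination of the values $f(s')$ at the
atoms $s'\in\mK$ of $p_{k+1}(u_{k+1}(z))$. By Lemma~\ref{lm:main}, each of
these atoms satisfies
\begin{equation}\label{eq:close}
\rho(s',z)\leq\rho(s',s)+r\leq2^{k+2}\big(\rho(z,s)+r\big)\leq2^{k+3}r.
\end{equation}
This proves \eqref{eq:rate}. Since $f$ is uniformly continuous, the right-hand
side of \eqref{eq:rate} tends to $0$ with $r$.\qed

\subsubsection{Proof of Corollary~\ref{cor:sep}}
If the distance is zero, then $h(\mX)=h(\mY)$ for every $h$ by
Lemma~\ref{lm:unroll}. Otherwise, apply Theorem~\ref{thm:main} to
$\mK=\{\Lk(\mX),\Lk(\mY)\}$ and approximate the function with values $0$ and
$1$ to within $1/3$.\qed

\section{Extra details: beyond finite state spaces}\label{app:extra}
This appendix is not used in the proof of Theorem~\ref{thm:main}. A chain on an
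infinite state space still determines a point $\Lk(\mX)\in Z_{k+1}$ whenever
its WL labels are measurable and the measures involved have finite first
moments. The proof of Lemma~\ref{lm:unroll} applies to it unchanged.
Universality for such chains is therefore contained in the following statement.

\begin{proposition}
For every compact $\mK\subseteq Z_{k+1}$, the functions $\psi\circ u_{k+1}$
arising from $k$-layer MCNNs are dense in $C(\mK,\R)$.
\end{proposition}

\begin{proof}
Let $D_0\coloneqq\R^d$, and let $D_{j+1}$ consist of the finitely supported
probability measures on $D_j$. Each $D_j$ is dense in $Z_j$. Indeed, suppose
that this holds for $j$, and take a sequence $z_1,z_2,\ldots\in D_j$ that is
dense in $Z_j$. Sending each point to the first of its nearest neighbors among
$z_1,\ldots,z_n$ moves $\alpha\in Z_{j+1}$ into $D_{j+1}$ at cost
$\int\min_{i\leq n}\rho(z,z_i)\,\alpha(dz)$, which tends to $0$ by dominated
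convergence.

Given $f\in C(\mK,\R)$ and $r>0$, we can thus cover $\mK$ by balls of radius
$r$ whose centers form a finite set $S_{k+1}\subseteq D_{k+1}$. We may assume
that the ball around each $s\in S_{k+1}$ contains a point $a_s\in\mK$. For
$j=k+1,\ldots,1$, let $S_{j-1}\subseteq D_{j-1}$ be the union of the supports
of the elements of $S_j$. These sets are finite and satisfy \eqref{eq:nested},
which is all that Lemma~\ref{lm:main} uses. Form the rounding network with
$f(a_s)$ in place of $f(s)$. For $z\in\mK$, \eqref{eq:close} gives
$\rho(a_{s'},z)\leq(2^{k+3}+1)r$ for every atom $s'$ of $p_{k+1}(u_{k+1}(z))$.
The error is therefore at most $\omega_f((2^{k+3}+1)r)$, which tends to $0$
with $r$.
\end{proof}

\end{document}
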